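# Cumulative Sampling Reverses the Norm Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Iteration stochastiC Estimator (MICE) keeps its gradient samples and draws more when its variance is large relative to the gradient norm. Its analysis uses the true norm, and its implementation uses an estimate. We ask which of the two the method needs, and show that it needs the estimate. We study MICE with sample doubling on smooth, strongly convex problems with finite variance. With the true norm, and for every relative tolerance $\epsilon>0$, the method almost surely stalls at a wrong point, unless an iterate lands exactly on the minimizer. The original sample-size rule also stalls, which disproves the convergence claim made for it. With the estimated norm, the method converges for every $\epsilon\in(0,\infty)$. On average, it reaches a squared gradient norm $tol$ in $O(\log tol^{-1})$ iterations and $O(tol^{-1})$ gradient evaluations. For a large initial sample, the factor $\kappa^2$ in the previously claimed cost, where $\kappa$ is the condition number, improves to $\log\kappa$. Finally, a variant with $\epsilon\to\infty$ attains the Cramér–Rao limit from $n+o(n)$ gradient evaluations, including on a non-convex class. Its expected number of iterations can be any $\omega(\log n)$, and we show that $O(\log n)$ is impossible.

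**AMS subject classifications:** 62L20 · 62L12 · 65K05 · 90C15 · 65C05

## 1 Introduction

We consider the minimization of $F(\xi)=\mathbb E[f(\xi,\theta)]$ over $\xi\in\mathbb R^d$ from sampled gradients. A gradient method can keep a fixed step-size if its sample sizes grow as the gradient shrinks. The *norm test* of Byrd et al. [2], studied further in [3], does this by requiring the standard deviation of the estimator to be at most $\epsilon$ times the gradient norm.

Carlon, Espath, Holdorf and Tempone [1] combine the norm test with *cumulative sampling*. Their estimator, MICE, adds up sampled gradient differences along the optimization path, as SARAH does [4]. When more accuracy is needed, it returns to earlier iterates and enlarges their samples. As is customary, the analysis uses the true gradient norm (the *exact test*). The code uses an estimated norm (an *empirical test*), which is regarded as an approximation.

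We ask whether MICE would work better if it were told the true norm. It would in fact stop working. The optimizer fits the samples that are kept, so it drives the estimated gradient to zero while the true gradient approaches minus the sampling error. A large error therefore produces a large true gradient, and the exact test concludes that no more samples are needed. The empirical test sees a vanishing gradient and asks for more.

| | Exact test | Empirical test |
|---|---|---|
| Sample rebuilt from scratch at each iteration | converges for $\epsilon<1$ [1] | can fail for every $\epsilon$ (§5.2) |
| Cumulative sampling | **stalls for every $\epsilon$** (Theorems 1, 2) | **converges for every $\epsilon$** (Theorem 3) |

*Table 1. The norm test on smooth, strongly convex problems.*

That adaptive sample sizes distort sample means is classical, as is the role of the iterated logarithm; see Robbins [5] and Shin, Ramdas and Rinaldo [6]. A recent example in which data-dependent reuse breaks a variance identity is [7, Appendix B.1]. Here the distortion is produced by the optimizer itself, and it becomes permanent with probability one.

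Two works are closest to our positive results. Jastrzębski [8] shows that a test applied to the current sample cannot in general guarantee the relative error condition. He obtains linear convergence by fixing each sample size in advance and drawing fresh samples. We keep both the test and the old samples, and prove convergence without that condition. Retrospective approximation, as analyzed by Newton et al. [9], solves a sequence of sampled problems to a statistical tolerance. Our phases resemble its outer iterations. There, however, each problem uses a fresh sample, and consistency rests on a uniform law of large numbers and on growth conditions for the sample sizes.

Our last result concerns the best constant in the cost. Averaged SGD [10] and ROOT-SGD [11] attain or approach the Cramér–Rao limit under second-order assumptions. Both move the iterate at every sample, and ROOT-SGD evaluates two gradients per sample. We borrow the $1/n$ weights of ROOT-SGD and let the empirical test decide when to move. This requires neither convexity nor second derivatives, and gives the optimal order of the number of iterations.

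### 1.1 Optimization of expectations and the two tests

We assume $\mathbb E[\nabla f(\xi,\theta)]=\nabla F(\xi)$ and write $z(\xi,\theta)=\nabla f(\xi,\theta)-\nabla F(\xi)$. The starting point $\xi_0$ is deterministic.

**Assumption 1** (Objective). $F$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz.

We set $\kappa=L/\mu$ and $\Delta=F(\xi_0)-F(\xi^*)$, where $\xi^*$ is the minimizer. In proofs we normalize $\xi^*=0$ and $F(\xi^*)=0$.

**Assumption 2** (Noise). The variance $V_0=\mathbb E\|z(\xi_0,\theta)\|^2$ is positive and finite, and
$$V(x,y):=\mathbb E\|z(x,\theta)-z(y,\theta)\|^2\le\sigma^2L^2\|x-y\|^2 .$$

The cost analysis in [1, Assumption 7] uses a stronger condition, which implies
$$V(x,y)\le\sigma^2\|\nabla F(x)-\nabla F(y)\|^2. \tag{1}$$

The iteration is $\xi_{k+1}=\xi_k-v/L$. As in the cost analysis of [1], $v$ is the add-only MICE estimator
$$v=\frac1{M_0}\sum_{i=1}^{M_0}\nabla f(\xi_0,\theta_{0,i})+\sum_{\ell=1}^k\frac1{M_\ell}\sum_{i=1}^{M_\ell}\big(\nabla f(\xi_\ell,\theta_{\ell,i})-\nabla f(\xi_{\ell-1},\theta_{\ell,i})\big).$$
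The $\theta_{\ell,i}$ are independent copies of $\theta$, and the size $M_\ell$ of each *level* $\ell$ may grow over time. With $V_\ell=V(\xi_\ell,\xi_{\ell-1})$ for $\ell\ge1$, let
$$g=\nabla F(\xi_k),\qquad e=v-g,\qquad s^2=\sum_{\ell=0}^k\frac{V_\ell}{M_\ell},\qquad C=M_0+2\sum_{\ell=1}^kM_\ell .$$
These are the true gradient, the error, the nominal variance and the number of gradient evaluations. The norm test is
$$s\le\epsilon\|w\|,\qquad\text{with } w=g\ \text{(exact)}\quad\text{or}\quad w=v\ \text{(empirical)}. \tag{2}$$

Let $c_0=1$ and $c_\ell=2$ for $\ell\ge1$. The rule analyzed in [1] enforces the exact test by raising each $M_\ell$, if necessary, to
$$\Big\lceil\lambda\sqrt{V_\ell/c_\ell}\,\Big\rceil,\qquad \lambda=\frac{1}{\epsilon^2\|g\|^2}\sum_{\ell'=0}^k\sqrt{c_{\ell'}V_{\ell'}} . \tag{3}$$

### 1.2 Paper outline

In §2 we define a form of MICE that can be run with either test, and analyze its error. In §3.1 we prove that the exact test stalls, and in §3.2 we bound the cost of the empirical test. In §4 we let $\epsilon$ grow. Three explicit examples in §5 show the limits of the results. Appendix A contains the proof of Theorem 4.

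## 2 A multi-iteration estimator with sample doubling

Assumptions 1 and 2 hold throughout §2 and §3.

### 2.1 Construction of the estimator

Under the empirical test, new samples change the norm in (3), so $\lambda$ has to be found by search. We keep the allocation (3) and search by doubling. As in the analysis of [1], the level variances are taken to be known.

> **Algorithm 1** (SGD-MICE with doubling). Fix $\epsilon>0$, integers $m_0,M_{\min}\ge1$, and one of the tests (2). Start with $M_0=m_0$ and $\lambda=\lambda_0:=m_0/\sqrt{V_0}$. Repeat the following *move*.
>
> - **Step**, if the test holds. Set $\xi'=\xi-v/L$ and $V=V(\xi',\xi)$. Add a level with $M=\max\{M_{\min},\lceil\lambda\sqrt{V/2}\,\rceil\}$ samples.
> - **Doubling**, if the test fails. Double $\lambda$ and every $M_\ell$, keeping the old samples.

When Algorithm 1 uses the exact test, we always assume
$$M_{\min}\ge2\kappa\sigma^2. \tag{4}$$
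This makes the recursion stable between doublings, so instability is not the cause of the failure in Theorem 1. The condition is vacuous for additive noise. We impose no condition on the empirical test.

Time $t$ counts moves, $\mathbb E_t$ is the expectation given the history at time $t$, and a prime marks the next state. *Phase* $j$ consists of the times at which $\lambda=\lambda_j:=2^j\lambda_0$. It ends at the time $\omega_j$ when the test fails, with $\omega_j=\infty$ if this never happens.

### 2.2 Mean squared error

Set $A=C/\lambda$ and $B=\lambda s^2$. Both start at $\sqrt{V_0}$ and are unchanged by doublings. A step adds $u:=V/M$ to $s^2$ and satisfies
$$B'-B=\lambda u\le\sqrt{2V}\le A'-A\le\sqrt{2V}+\frac{2M_{\min}}\lambda,\qquad \sqrt V\le\sigma\|v\|. \tag{5}$$
Thus $A$ and $B$ are nondecreasing, and $\sqrt{V_0}\le B\le A$. In phase $j$ this gives
$$2^jm_0\le\lambda^2s^2=\lambda B\le C. \tag{6}$$
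We write $A^{(j)}$ and $B^{(j)}$ for the suprema of $A$ and $B$ over phases $0,\dots,j$.

**Lemma 1** (The scaled error is a martingale). *Under either test, $N=\lambda e$ is a martingale. For every bounded stopping time $\tau$ and every $j$,*
$$\mathbb E\max_{t\le\tau}\|N_t\|^2\le4\,\mathbb E C_\tau,\qquad \mathbb E\big[\|e_{\omega_j}\|^2;\,\omega_j<\infty\big]\le\frac{\mathbb EB^{(j)}}{\lambda_j}.$$

*Proof.* By induction, $\xi$, $e$ and $s$ are square integrable at each fixed time. A step adds to $e$ a conditionally centered vector of variance $u$. A doubling gives
$$e'=\tfrac12(e+\tilde e),\qquad \mathbb E_t\tilde e=0,\qquad\mathbb E_t\|\tilde e\|^2=s^2,\qquad s'^2=\tfrac12s^2, \tag{7}$$
where $\tilde e$ is the error of the estimator built from the new samples alone. In this case $N'=N+\lambda\tilde e$.

For both moves, the increment of $N$ is centered and its conditional variance is the increment of $\lambda B$. Hence $\mathbb E\|N_\tau\|^2=\mathbb E(\lambda B)_\tau$. Doob's inequality and (6) give the first bound. For the second, take $\tau=\omega_j\wedge t$ and apply Fatou's lemma. ∎

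**Remark 1** (Where adaptivity enters). The identity $\mathbb E\|e\|^2=\mathbb Es^2$ at each fixed iteration $k$ is stated in [1, Lemma 2]. Its proof treats $M_\ell$ as fixed once the iterates up to $\xi_\ell$ are given. Under (3), however, $M_\ell$ depends on later iterates, and therefore on the samples of level $\ell$. Corollary 1 shows that the identity fails. Lemma 1 avoids the problem because the weight of a sample in $N$ never changes.

## 3 Convergence and gradient sampling cost analysis

The estimator $v$ is the exact gradient, at the current iterate, of the tilted objective
$$G_e(x)=F(x)+\langle e,x\rangle .$$
We measure progress on $G_e$ rather than on $F$. For the exact test, set $\bar\kappa=\kappa$, $\rho=\sqrt2\sigma$ and $c=0$. For the empirical test, set
$$c=8(1+\epsilon^2)\sigma^2\kappa^2,\qquad\bar\kappa=\kappa\Big(1+\frac{c\,\epsilon^2}{m_0}\Big),\qquad\rho=\sqrt2\sigma+\frac{2\epsilon M_{\min}}{\sqrt{m_0}} .$$
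In both cases let $q=1-1/(4\bar\kappa)$ and
$$\Phi=G_e(\xi)-\min G_e,\qquad\Psi=\Phi+\frac1{2\mu}\Big(\frac c{\lambda^2}-s^2\Big)_+ .$$

**Lemma 2** (One phase). *Fix a time $t$. Let $n\le\infty$ be the number of steps before the next doubling, let $v_0,v_1,\dots$ be their estimators, and let $P=\sum_{i<n}\|v_i\|$. With $v$, $s$ and $\Psi$ evaluated at time $t$,*
$$\mathbb E_t\sum_{i<n}q^{-i-1}\|v_i\|^2\le8L\Psi\,\mathbf 1_{n\ge1}\le4\bar\kappa\|v\|^2, \tag{8}$$
$$\mathbb E_tP^2\le32\bar\kappa L\Psi\,\mathbf 1_{n\ge1}\le16\bar\kappa^2\|v\|^2. \tag{9}$$
*Under the empirical test, moreover,*
$$\mathbb E_tn\le4\bar\kappa\log\big(1+\epsilon^2\|v\|^2/s^2\big). \tag{10}$$

*Proof.* Strong convexity gives $0\le\Phi\le\|v\|^2/(2\mu)$. The quantity $-\min G_e$ is the convex conjugate of $F$ at $-e$, so its gradient in $e$ is $1/\mu$-Lipschitz. A step first lowers $G_e$ by at least $\|v\|^2/(2L)$ and then adds centered noise of variance $u$ to $e$. Therefore
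$$\mathbb E_t\Phi'\le\Phi-\frac{\|v\|^2}{2L}+\frac u{2\mu}. \tag{11}$$

We claim that at every step
$$\mathbb E_t\Psi'\le\Psi-\frac{\|v\|^2}{4L},\qquad\Psi\le\frac{\bar\kappa\|v\|^2}{2L}. \tag{12}$$
If $u\le\|v\|^2/(2\kappa)$, the first inequality follows from (11). By (4) this always holds for the exact test, where $\Psi=\Phi$, so (12) is proved in that case.

For the empirical test, suppose $u>\|v\|^2/(2\kappa)$. By (5), $u\le\sqrt2\sigma\|v\|/\lambda$. Hence $\|v\|\le r:=2\sqrt2\sigma\kappa/\lambda$ and $u\le r^2$. Since the test holds,
$$s'^2=s^2+u\le(1+\epsilon^2)r^2=c/\lambda^2.$$
The second term of $\Psi$ thus drops by exactly $u/(2\mu)$, which cancels the last term of (11). Also, at every step, (6) and the test give
$$1/\lambda\le\epsilon\|v\|/\sqrt{m_0}. \tag{13}$$
This yields the second inequality in (12).

By (12), $\mathbb E_t\Psi'\le q\Psi-\|v\|^2/(8L)$ at every step. Multiply this inequality for step $i$ by $q^{-i-1}\mathbf 1_{i<n}$ and sum to obtain (8). Cauchy–Schwarz with $\sum_iq^{i+1}\le4\bar\kappa$ gives (9).

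Under the empirical test, $\|v_i\|\ge s/\epsilon$ for all $i<n$. Since $\sum_{i<n}q^{-i-1}=4\bar\kappa(q^{-n}-1)$, (8) gives $\mathbb E_tq^{-n}\le1+\epsilon^2\|v\|^2/s^2$. Jensen's inequality proves (10). ∎

**Lemma 3** (The path has finite length). *Let $D=B$ for the exact test and $D=A$ for the empirical test. Then $a_0:=\|D^{(0)}\|_{L^2}$ is finite and*
$$\big\|\sup\nolimits_tD_t\big\|_{L^2}\le a:=\Big(\sqrt{a_0}+7\rho\bar\kappa(1+\epsilon^{-1})\lambda_0^{-1/2}\Big)^2. \tag{14}$$
*Under either test, the iterates converge almost surely.*

*Proof.* By (5) and (13), a step increases $D$ by at most $\rho\|v\|$. Let $P_j$ be the sum of $\|v\|$ over the steps of phase $j$, and let $a_j=\|D^{(j)}\|_{L^2}$. By (9), $a_0\le\sqrt{V_0}+\rho\|P_0\|_{L^2}<\infty$.

At time $\omega_j$ we have $\|w\|<s/\epsilon$. By (7), the next estimator is $v'=w+(\tilde e\pm e)/2$, with the plus sign for the exact test. On the event $\{\omega_j<\infty\}$, each of $s$, $\tilde e$ and $e$ has $L^2$ norm at most $\sqrt{a_j/\lambda_j}$, the last by Lemma 1. Hence (9) gives
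$$\|P_{j+1}\|_{L^2}\le4\bar\kappa(1+\epsilon^{-1})\sqrt{a_j/\lambda_j}.$$
Since $a_{j+1}\le a_j+\rho\|P_{j+1}\|_{L^2}$, we get
$$\sqrt{a_{j+1}}\le\sqrt{a_j}+2\rho\bar\kappa(1+\epsilon^{-1})\lambda_j^{-1/2}.$$
Summing over $j$ proves (14). It follows that $\sum_j\|P_j\|_{L^2}<\infty$, so the path length $\sum_jP_j/L$ is finite almost surely. ∎

### 3.1 Optimization convergence analysis for the exact test

We first show that one large error keeps the iterates away from the minimizer.

**Lemma 4** (Trapping). *Let $e\ne0$ and $\|\nabla F(x_0)\|\le\|e\|/(10\kappa)$. Suppose that for $0\le i<n$,*
$$x_{i+1}=x_i-\big(\nabla F(x_i)+e+\delta_i\big)/L,\qquad\delta_0=0,\qquad\|\delta_i\|^2\le\|e\|^2/(2\kappa).$$
*Then $\|\nabla F(x_i)\|\ge\|e\|/(4\kappa)$ for $1\le i\le n$.*

*Proof.* Write $G=G_e$ and $h=\|e\|^2/L$. A gradient step from $0$ shows that $\min G\le-h/2$. Smoothness gives
$$G(x_{i+1})\le G(x_i)-\frac{\|\nabla G(x_i)\|^2}{2L}+\frac{\|\delta_i\|^2}{2L}.$$
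From $F(x_0)\le\|\nabla F(x_0)\|^2/(2\mu)$ and $\|x_0\|\le\|\nabla F(x_0)\|/\mu$ we get $G(x_0)\le0.105h$. Also $\|\nabla G(x_0)\|\ge0.9\|e\|$. Therefore $G(x_1)\le-0.3h$.

If $G(x_i)\le-h/4$, the inequality $\|\nabla G\|^2\ge2\mu(G-\min G)$ gives
$$G(x_{i+1})\le-\Big(1-\frac1\kappa\Big)\frac h4-\frac h{2\kappa}+\frac h{4\kappa}=-\frac h4 .$$
So $G(x_i)\le-h/4$ for $1\le i\le n$. Since $F\ge0$, this forces $\|x_i\|\ge\|e\|/(4L)$. Finally, $\|\nabla F(x_i)\|\ge\mu\|x_i\|$. ∎

**Theorem 1** (The exact test stalls). *Under Assumptions 1 and 2 and condition (4), run Algorithm 1 with the exact test, any $\epsilon>0$ and any $m_0$. Almost surely, either some iterate equals $\xi^*$, or there are finitely many doublings and*
$$\inf_k\|\nabla F(\xi_k)\|>0 .$$
*In the second case the iterates converge to a point other than $\xi^*$.*

*Proof.* Call a time *critical* if $\epsilon\|g\|<s\le\sqrt2\epsilon\|g\|$. A doubling leaves $g$ unchanged and divides $s$ by $\sqrt2$. If $g\ne0$, every run of consecutive doublings therefore ends with one made at a critical time, and a step follows it.

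Fix $b>0$. We claim that there are $p>0$ and $j_0$ with the following property. Given the history at a critical time with $B\le b$ in a phase $j\ge j_0$, the doubling made then is the last one with probability at least $p/2$.

*The doubling can create a large error.* Level $0$ has $m=2^jm_0=\lambda\sqrt{V_0}$ samples, so $s^2\le b\sqrt{V_0}/m$. Put $R=20\kappa\epsilon^{-1}(b\sqrt{V_0})^{1/2}$. Choose a unit vector $\nu$ along which $z(\xi_0,\theta)$ has positive variance. Let $\tilde e_0$ be the contribution of level $0$ to $\tilde e$; it is the mean of $m$ fresh copies of $z(\xi_0,\theta)$.

By the central limit theorem, there is $p>0$ such that for large $m$ each of the two events $\pm\langle\nu,\tilde e_0\rangle\ge R/\sqrt m$ has probability at least $p$. Condition also on the new samples of the other levels, and choose the sign of $\langle\nu,e+\tilde e-\tilde e_0\rangle$. With probability at least $p$, the new error $\hat e=(e+\tilde e)/2$ then satisfies
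$$\|\hat e\|\ge\frac R{2\sqrt m}\ge\frac{10\kappa s}\epsilon\ge10\kappa\|g\|. \tag{15}$$

*The next phase can last forever.* Assume (15) and condition on the start of the next phase. Its initial estimator has norm at most $1.1\|\hat e\|$. By (6) and (15), its multiplier satisfies $1/\lambda_{j+1}\le\epsilon\|\hat e\|/(10\kappa\sqrt m)$. Let $U$ be the sum of $u$ over its steps. By (5) and (9),
$$\mathbb EU\le\frac{\sqrt2\sigma}{\lambda_{j+1}}\cdot4.4\,\kappa\|\hat e\|\le\frac{\sigma\epsilon}{\sqrt m}\|\hat e\|^2 .$$
Let $\delta_i$ be the error after $i$ steps of the phase minus $\hat e$. This is a martingale with total conditional variance $U$. For large $m$, the inequalities of Markov and Doob show that, with probability at least $1/2$,
$$U\le\frac{\epsilon^2\|\hat e\|^2}{20\kappa^2}\qquad\text{and}\qquad\sup_i\|\delta_i\|^2\le\frac{\|\hat e\|^2}{2\kappa}.$$
On this event, suppose the phase ends after $n<\infty$ steps. We know $n\ge1$. By (15) and Lemma 4, at that time
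$$s^2\le\Big(\frac1{100}+\frac1{20}\Big)\frac{\epsilon^2\|\hat e\|^2}{\kappa^2}<\frac{\epsilon^2\|\hat e\|^2}{16\kappa^2}\le\epsilon^2\|g\|^2 .$$
So the test holds, which is a contradiction. This proves the claim.

By the claim, the number of critical times with $B\le b$ is finite almost surely. Lemma 3 gives $\sup B<\infty$. Letting $b$ run through the integers, we find that there are finitely many critical times.

If no iterate equals $\xi^*$, there is therefore a last phase $J$. The test eventually holds at every iterate, so $\epsilon^2\|\nabla F(\xi_k)\|^2\ge\sqrt{V_0}/\lambda_J$ for all $k$. The iterates converge by Lemma 3. ∎

The failure is not caused by doubling. Suppose the noise is additive, that is, $z(\xi,\theta)=z(\theta)$. Then $V_\ell=0$ for $\ell\ge1$. Writing $M(k)$ for the size of level $0$ at iteration $k$, with $M(-1)=m_0$, the original rule (3) becomes
$$M(k)=\max\Big\{M(k-1),\Big\lceil\frac{V_0}{\epsilon^2\|\nabla F(\xi_k)\|^2}\Big\rceil\Big\},\qquad e=\frac{S_{M(k)}}{M(k)}, \tag{16}$$
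where $S_n=\sum_{i\le n}z(\theta_{0,i})$.

**Theorem 2** (The original rule stalls). *Let Assumption 1 hold, and let the noise be additive with $0<V_0<\infty$. Use rule (3) with any $\epsilon>0$. Almost surely, either some iterate equals $\xi^*$ or $\inf_k\|\nabla F(\xi_k)\|>0$.*

*Proof.* Let $n_1<n_2<\cdots$ be the distinct values of $M(k)$ that exceed $m_0$. By (16), it suffices to show that this sequence is finite.

When $n_i\ge2$ is adopted, $\|g\|^2\le2V_0/(\epsilon^2n_i)$. Put $R=10\kappa\sqrt{2V_0}/\epsilon$. If
$$\|S_{n_i}\|\ge R\sqrt{n_i}, \tag{17}$$
then Lemma 4 applies with no perturbations. All later gradients have norm at least $2.5\|g\|$, so $n_i$ is the last term.

The first $n_i$ samples determine $n_{i+1}$. If $n_{i+1}\ge\frac32n_i$, at least a third of the terms of $S_{n_{i+1}}$ are fresh. The central limit theorem and the choice of sign used for (15) then show that, for large $i$, (17) holds at $n_{i+1}$ with conditional probability bounded away from zero. Hence there are almost surely finitely many such jumps.

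If the sequence is infinite, it must therefore meet $[2n,3n]$ for all large $n$. With $\nu$ as before, let
$$H_n=\Big\{\min_{2n\le m\le3n}\langle\nu,S_m\rangle\ge R\sqrt{3n}\Big\}.$$
Donsker's theorem gives $\liminf_n\mathbb P(H_n)>0$. So $H_n$ occurs infinitely often with positive probability, and with probability one by the Hewitt–Savage law. An infinite sequence would thus contain a term satisfying (17), which is impossible. ∎

**Corollary 1** (A counterexample). *Let $f(\xi,\theta)=\xi^2/2+\theta\xi$ with $\theta\sim\mathcal N(0,1)$ and $\xi_0\ne0$, and use rule (3). Then $\liminf_k\mathbb E\|\nabla F(\xi_k)\|^2>0$. The probability that some iterate satisfies $\|\nabla F(\xi_k)\|^2\le tol$ tends to zero as $tol\to0$.*

*Proof.* Here $\xi_{k+1}=-S_{M(k)}/M(k)$, which is almost surely nonzero. Apply Theorem 2 and Fatou's lemma. ∎

This problem satisfies the smoothness, convexity and variance assumptions of [1]. For $\epsilon<1$, the identity in Remark 1 would imply linear convergence by [1, Proposition 2], so the identity is false under (3). For SGD-MICE, the example also contradicts the iteration bound [1, Corollary 4], on which the cost bound [1, Corollary 5] rests. It does not affect the results of [1] for fresh samples.

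### 3.2 Gradient sampling cost analysis for the empirical test

Let $k^*$ be the first iteration with $\|\nabla F(\xi_k)\|^2\le tol$, and let $C^*$ be the number of gradient evaluations made by the time it is generated.

**Theorem 3** (The empirical test converges for every tolerance). *Under Assumptions 1 and 2, run Algorithm 1 with the empirical test, any $\epsilon\in(0,\infty)$ and any $m_0,M_{\min}\ge1$. Let $a$ be as in (14). Almost surely, every phase ends and the iterates converge to $\xi^*$. At the end of phase $j$,*
$$\mathbb E\|g_{\omega_j}\|^2\le(1+\epsilon^{-1})^2\frac a{\lambda_j},\qquad\mathbb EC_{\omega_j}\le a\lambda_j . \tag{18}$$
*For $0<tol\le1$, with a constant $K$ independent of $tol$,*
$$\mathbb EC^*\le4(2+\epsilon^{-1})^2\frac{a^2}{tol}+2a\lambda_0, \tag{19}$$
$$\mathbb Ek^*\le4\bar\kappa\big(1+\log(5+\epsilon^2)\big)\log_2\frac1{tol}+K. \tag{20}$$

*Proof.* Every phase ends by (10). At its end, $\|g\|\le\|e\|+s/\epsilon$. Lemmas 1 and 3 and the identity $C=\lambda A$ give (18). The almost sure limit in Lemma 3 must then be $\xi^*$.

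*Cost.* Let $\tau$ be the first time with $\|g\|^2\le tol$, truncated at a deterministic time $T$. Let $J$ be the number of doublings before $\tau$, and let $y=\mathbb EC_\tau$, which is finite.

If $J\ge1$, then at the last of these doublings $\sqrt{tol}<\|e\|+s/\epsilon$ and $\lambda=\lambda_J/2$. Multiplying by $\lambda$ and using (6),
$$\tfrac12\lambda_J\sqrt{tol}\le\max_{t\le\tau}\|N_t\|+\epsilon^{-1}\sqrt{C_\tau}.$$
By Lemma 1, $\|\lambda_J\mathbf 1_{J\ge1}\|_{L^2}\le2(2+\epsilon^{-1})\sqrt{y/tol}$. Since $C_\tau=\lambda_JA_\tau$, Cauchy–Schwarz gives
$$y\le a\lambda_0+2(2+\epsilon^{-1})\,a\sqrt{y/tol}.$$
An inequality $y\le\alpha+\beta\sqrt y$ implies $y\le2\alpha+\beta^2$. Letting $T\to\infty$ proves (19). Moreover, $2^Jm_0\le C_\tau$ by (6), so Jensen's inequality gives
$$\mathbb EJ\le\log_2(1/tol)+O(1). \tag{21}$$

*Iterations.* Let $Y=\|e\|^2/s^2$, whose initial mean is $1$. At a step,
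$$\mathbb E_tY'=\frac{\|e\|^2+u}{s^2+u}\le Y+\log\frac{B'}B .$$
At a doubling, $\mathbb E_tY'=(Y+1)/2$ by (7). Summing these drifts up to $\tau$ and using $Y_\tau\ge0$, we obtain
$$\mathbb E\sum_{j<J}Y_{\omega_j}\le\mathbb EJ+2+2\log\big(a/\sqrt{V_0}\big). \tag{22}$$

At a doubling we also have
$$\mathbb E_t\|v'\|^2=\|v-e/2\|^2+\frac{s^2}4\le\frac{2s^2}{\epsilon^2}+\frac{\|e\|^2}2+\frac{s^2}4 .$$
Hence $\mathbb E_t[1+\epsilon^2\|v'\|^2/s'^2]\le(5+\epsilon^2)(1+Y)$. By (10) and Jensen's inequality, the conditional expected number of steps in the next phase is at most $4\bar\kappa(\log(5+\epsilon^2)+Y)$.

Sum this bound over the doublings before $\tau$, and add the finite expected length of phase $0$. Then (21), (22) and $T\to\infty$ give (20). ∎

**Corollary 2** (Dependence on the condition number). *For fixed $\epsilon$ and $M_{\min}$, the constant in Theorem 3 satisfies*
$$\limsup_{m_0\to\infty}a\le\sqrt{V_0}+8\sigma\sqrt{\kappa L\Delta}.$$
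*If (1) holds, then*
$$\limsup_{m_0\to\infty}a\le\sqrt{V_0}+11\sigma\sqrt{L\Delta\log(4\kappa)} . \tag{23}$$

*Proof.* As $m_0\to\infty$, we have $\bar\kappa\to\kappa$, $\rho\to\sqrt2\sigma$ and $\lambda_0\to\infty$. So it suffices to bound $a_0$. Since $-\min G_e\le\|e\|^2/(2\mu)$, initially
$$\mathbb E\Psi\le\Delta+\frac{V_0/m_0+c/\lambda_0^2}{2\mu}=\Delta+o(1).$$
By (9), $\mathbb EP_0^2\le32\kappa L\Delta+o(1)$, which proves the first bound.

For (23), let phase $0$ have $n$ steps. Set $d_i=\|\nabla F(\xi_{i+1})-\nabla F(\xi_i)\|\mathbf 1_{i<n}$ and $y_i=\mathbb E[\|v_i\|^2;\,i<n]$. By (1), (5) and (13),
$$a_0\le\sqrt{V_0}+\sqrt2\sigma\Big\|\sum_id_i\Big\|_{L^2}+o(1).$$

The gradient of a smooth convex function is co-coercive:
$$L\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\|\nabla F(x)-\nabla F(y)\|^2.$$
At a step this gives $\mathbb E_t\|v'\|^2\le\|v\|^2-\|g'-g\|^2+u$. By (5), the expected sum of $u$ over phase $0$ is at most $\sqrt2\sigma\,\mathbb EP_0/\lambda_0=o(1)$. Thus, for fixed $I$, (8) gives
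$$\sum_{i<I}(i+1)\,\mathbb Ed_i^2\le\sum_{i<I}(i+1)(y_i-y_{i+1})+o(1)\le\sum_iy_i+o(1)\le8L\Delta+o(1).$$

Apply Cauchy–Schwarz to the terms with $i<I$. For the remaining terms, use $d_i\le\|v_i\|$, Cauchy–Schwarz and (8). We obtain
$$\Big\|\sum_{i<I}d_i\Big\|_{L^2}^2\le8L\Delta(1+\log I)+o(1),\qquad\Big\|\sum_{i\ge I}d_i\Big\|_{L^2}^2\le32\kappa L\Delta\exp\Big(-\frac{I}{4\kappa}\Big)+o(1).$$
With $I=\lceil4\kappa\log(4\kappa)\rceil$, the two main terms are at most $24L\Delta\log(4\kappa)$ and $8L\Delta$. Since $4(\sqrt3+1)<11$, (23) follows. ∎

**Remark 2** (Comparison of the cost bounds). Let $V_*=\mathbb E\|\nabla f(\xi^*,\theta)\|^2$. Under (1), $\sqrt{V_0}\le\sqrt{V_*}+\sigma\sqrt{2L\Delta}$. For fixed $\epsilon$ and a large $m_0$ that does not depend on $tol$, the coefficient of $tol^{-1}$ in (19) is therefore
$$O\big(V_*+\sigma^2L\Delta\log(4\kappa)\big).$$
The coefficient stated in [1, Corollary 5] is of order $V_*+\sigma^2L\Delta\kappa^2$. That analysis recommends $\epsilon=1/\sqrt3$. Our limiting coefficient decreases in $\epsilon$, which agrees with the sensitivity experiment in [1], where the largest tolerance tried did best.

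## 4 An algorithm with growing tolerance

The constant $(1+\epsilon^{-1})^2a^2$ implied by (18) differs from $V_*$ for two reasons: $\epsilon$ is finite, and new samples are spread over the whole path. We now let $\epsilon$ grow and draw new samples at the current iterate, with the weights of ROOT-SGD [11]. The only problem constant that the method needs is $L$.

> **Algorithm 2.** Fix a nondecreasing sequence $\epsilon_n\to\infty$ with $1\le\epsilon_n\le n^{1/8}$. Start with $\xi=\xi_0$, $v=\nabla f(\xi_0,\theta_1)$, $n=1$ and $k=0$. Repeat:
>
> - If $n^{-1/2}\le\epsilon_n\|v\|$, step to $\xi'=\xi-v/L$. Add to $v$ the mean of $\lceil\sqrt{n+k}\,\rceil$ fresh differences $\nabla f(\xi',\theta)-\nabla f(\xi,\theta)$, and increase $k$ by one.
> - Otherwise, report $x_n=\xi$. Replace $v$ by $\big(nv+\nabla f(\xi,\theta_{n+1})\big)/(n+1)$ with a fresh $\theta_{n+1}$, and increase $n$ by one.

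Let $k_n$ and $C_n$ be the numbers of steps and of gradient evaluations made when $x_n$ is reported.

**Theorem 4** (Efficiency with few iterations). *Let $F$ have an $L$-Lipschitz gradient and a unique minimizer $\xi^*$, and satisfy the Polyak–Łojasiewicz inequality $\|\nabla F\|^2\ge2\mu(F-F(\xi^*))$. Let Assumption 2 hold. Almost surely, every $x_n$ is reported and $C_n/n\to1$. For a constant $K$ and all $n$,*
$$\Big\|\sqrt n\,\nabla F(x_n)+\frac1{\sqrt n}\sum_{i=1}^n\nabla f(\xi^*,\theta_i)\Big\|_{L^2}\le\frac1{\epsilon_n}+\frac K{n^{1/4}},\qquad\mathbb Ek_n\le K\epsilon_n^2\log(2n). \tag{24}$$

The proof is in Appendix A. In particular, $n\,\mathbb E\|\nabla F(x_n)\|^2\to V_*$, and $\sqrt n\,\nabla F(x_n)$ converges in law to $\mathcal N(0,\Sigma_*)$, where $\Sigma_*$ is the covariance of $\nabla f(\xi^*,\theta)$. For regular, twice differentiable problems this is the local asymptotic minimax limit [12].

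Since $\epsilon_n$ may grow arbitrarily slowly, so may the bound on $\mathbb Ek_n/\log n$. This cannot be improved.

**Proposition 1** (Logarithmically many iterations are not enough). *Let $V_*>0$. Let $(x_n)$ be any random sequence for which the vector inside the norm in (24) tends to zero in probability. Then*
$$\frac{\mathbb E\,\#\{i<n:\,x_{i+1}\ne x_i\}}{\log n}\to\infty .$$

*Proof.* Fix $r>1$ and let $n'=\lceil rn\rceil$. The vector $\sqrt n\,(\nabla F(x_n)-\nabla F(x_{n'}))$ converges in law to $\mathcal N(0,(1-1/r)\Sigma_*)$, which has no atom at zero. Hence $\mathbb P(x_n=x_{n'})\to0$.

The range $[1,n]$ contains $(1-o(1))\log n/\log r$ consecutive intervals of this form. So the lower limit of the ratio is at least $1/\log r$. Let $r\downarrow1$. ∎

## 5 Analytical examples

We write $Q$ for the standard Gaussian tail function and $\bar\theta_M$ for the mean of the first $M$ samples.

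### 5.1 Scalar quadratic with an inflated exact test

Consider the problem of Corollary 1. Replace (16) by $M(k)=\max\{M(k-1),\lceil h(|\xi_k|)\rceil\}$, where $h$ is nonincreasing. Then $\xi_{k+1}=-\bar\theta_{M(k)}$.

Suppose the sample is enlarged at an iteration $k\ge1$. If the mean of the new values of $-\theta$ has the sign of $\xi_k$ and modulus at least $|\xi_k|$, then $|\xi_{k+1}|\ge|\xi_k|$ and the method never moves again. At most $h(|\xi_k|)$ samples are new, so this event has conditional probability at least
$$Q\big(|\xi_k|\sqrt{h(|\xi_k|)}\big). \tag{25}$$
For the original rule this equals $Q(1/\epsilon)$. With $\epsilon=1/\sqrt3$, each such enlargement is the last with probability above 4%.

The next result identifies how much inflation the exact test needs. Let $\operatorname{LL}(y)=\log\log\max\{y,16\}$, which exceeds $1$.

**Proposition 2** (Sharp threshold). *Let $h(x)=\beta x^{-2}\operatorname{LL}(1/x)$. If $0<\beta<2$, then $\mathbb P(\xi_k\to0)=0$ for every $m_0$. If $\beta>2$, then $\mathbb P(\xi_k\to0)\to1$ as $m_0\to\infty$.*

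*Proof.* Let $\beta>2$. By the law of the iterated logarithm, almost surely $h(|\bar\theta_n|)>n$ for all large $n$. If this holds for all $n\ge m_0$, the sample grows at every iteration $k\ge1$, and $\xi_k\to0$.

Let $\beta<2$. Convergence to zero requires an enlargement at every $k\ge1$. Given the past at such an iteration, and with $y=M(k-1)/M(k)$, the variable $\sqrt{M(k)}\,\xi_{k+1}$ is Gaussian. Its variance is $1-y$ and its mean has modulus at least $y\sqrt\beta$. Considering $y\le1/2$ and $y>1/2$ separately, its density on $[-\sqrt\beta/4,\sqrt\beta/4]$ is at most $\max\{1,4/\sqrt\beta\}$.

By the Borel–Cantelli lemma, almost surely on the event of convergence, $|\xi_{k+1}|\ge k^{-2}M(k)^{-1/2}$ for all large $k$. Then $l_k=\log M(k)$ satisfies
$$l_{k+1}\le l_k+O\big(\log k+\log(2+l_k)\big).$$
This gives first $l_k=O(k^2)$ and then $l_k=O(k\log k)$. Hence $\operatorname{LL}(1/|\xi_k|)\le(1+o(1))\log k$.

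The probabilities (25) are therefore at least $k^{-\beta/2-o(1)}$, and their sum diverges. By Lévy's conditional Borel–Cantelli lemma the method stalls almost surely on the event of convergence, so that event has probability zero. ∎

### 5.2 Scalar quadratic with fresh samples

On the same problem, suppose each iteration starts from $m_0$ fresh samples and enlarges them until the empirical test holds. With conditional probability $Q(\max\{\sqrt{m_0},1/\epsilon\})$, the initial error has the sign of $\xi_k$ and modulus at least $\max\{1,s/\epsilon\}$. The test then holds at once, and $|\xi_{k+1}|=|e|\ge1$. This happens infinitely often, so the method fails for every $\epsilon$. It is an instance of the premature stopping described in [8].

A covariance calculation explains the reversal in Table 1. With a fresh sample of fixed size, $e$ is independent of $g$. Now let $\xi=-\bar\theta_M$ and enlarge the same sample to a fixed size $M'$. Then
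$$e=\bar\theta_{M'},\qquad v=\bar\theta_{M'}-\bar\theta_M,\qquad\operatorname{Cov}(e,v)=0,\qquad\operatorname{Cov}(e,g)=-1/M'.$$
So $e$ is now independent of $v$, as in Berkson's model of measurement error [13]. In each row of Table 1, the test that works reads the quantity that is independent of the error.

### 5.3 A quadratic with a flat direction

Let $f((x,y),\theta)=x^2/2+\theta^{(1)}x+\theta^{(2)}y$ with $\theta\sim\mathcal N(0,I_2)$. The objective is convex and satisfies the Polyak–Łojasiewicz inequality, but its minimizers form a line.

In Algorithm 1, steps change neither $s^2=2/M_0$ nor the second coordinate of $v$. After each doubling, this coordinate exceeds $s/\epsilon$ in modulus with conditional probability at least $Q(2/\epsilon)$. The empirical test then holds forever. Almost surely, there are finitely many doublings and $\partial_xF$ remains at $-\bar\theta^{(1)}_{M_0}\ne0$. Thus strong convexity in Theorem 3 cannot be replaced by convexity and the Polyak–Łojasiewicz inequality alone.

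## 6 Conclusion

Under cumulative sampling, the exact and empirical norm tests behave in opposite ways. The exact test mistakes a large sampling error for a sign that sampling can stop, and it stalls. The empirical test detects that the current samples have been fitted. It converges for every tolerance, at the rates originally claimed for SGD-MICE and with a better dependence on the condition number. With a growing tolerance, it yields an efficient estimator with the optimal order of iterations.

Our analysis covers the add-only estimator. The software accompanying [1] also estimates variances, resamples the gradient norm and prunes the index set, and we make no claim about that full implementation. The borderline case $\beta=2$ of Proposition 2 also remains open.

## Appendix A. Proof of Theorem 4

For a smooth function, the Polyak–Łojasiewicz inequality implies $F(\xi)-\min F\ge\frac\mu2\operatorname{dist}(\xi,\arg\min F)^2$ [14, Theorem 2 and Appendix A]. With our normalization, this gives $F(\xi)\ge\frac\mu2\|\xi\|^2$ and $\|\xi\|\le\|\nabla F(\xi)\|/\mu$. In this appendix we use the potential
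$$\Phi=F(\xi)+\langle e,\xi\rangle+\frac{\|e\|^2}{2\mu}\ge0 .$$

A step satisfies (11) with $u\le\sigma^2\|v\|^2/\sqrt{n+k}$. Let $t_0=1+\lceil4\kappa^2\sigma^4\rceil$. Once $n+k\ge t_0$, every step therefore satisfies
$$\mathbb E_t\Phi'\le\Phi-\|v\|^2/(4L). \tag{26}$$
The other move gives $e'=(ne+z(\xi,\theta_{n+1}))/(n+1)$. With $W(\xi)=\mathbb E\|z(\xi,\theta)\|^2\le2V_*+2\sigma^2L^2\|\xi\|^2$, it satisfies
$$\mathbb E_t\Phi'\le\Phi+\frac{\|e\|\,\|\xi\|}n+\frac{W(\xi)}{2\mu n^2}. \tag{27}$$

Let $e_n$ be the error, and $\phi_n$ the expected potential, when $x_n$ is reported. Put $y_n=\mathbb E\|e_n\|^2+1/n$. Let $r_n$ be the expected sum of $\|v\|^2$ over the steps made while the counter equals $n$. Below, $K$ denotes constants independent of $n$.

The test fails at a report, so $\mu\|x_n\|\le\|e_n\|+n^{-1/2}$. Hence
$$\mathbb E\|x_n\|^2\le Ky_n,\qquad\phi_n\le Ky_n,\qquad\mathbb EW(x_n)\le K(1+y_n). \tag{28}$$
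The process $ne$ is a martingale. Summing its conditional variances and using Fatou's lemma,
$$n^2\,\mathbb E\|e_n\|^2\le V_0+\sum_{i<n}\mathbb EW(x_i)+\sigma^2\sum_{i\le n}i^{3/2}r_i . \tag{29}$$

*All these quantities are finite.* We argue by induction on $n$. If $\xi$ and $e$ are square integrable when the counter reaches $n$, they remain so for the next $t_0$ steps by Assumption 2. After that, (26) applies and gives $r_n<\infty$. Each of these steps has $\|v\|^2\ge1/(n\epsilon_n^2)$, so $x_n$ is reported almost surely. Now (29) gives $y_n<\infty$, and (28) shows that the next state is square integrable.

*The error has order $n^{-1/2}$.* For $n\ge t_0$, (26)–(28) give
$$\phi_{n+1}+\frac{r_{n+1}}{4L}\le\phi_n+\frac{Ky_n}n .$$
Multiply by $(n+1)^p$ with $p\in\{1,3/2\}$, use $\phi_n\le Ky_n$, and sum. This yields
$$\sum_{i\le n}i^pr_i\le K+K\sum_{i<n}i^{p-1}y_i . \tag{30}$$
Substituting the case $p=3/2$ into (29) gives $n^2y_n\le Kn+K\sum_{i<n}i^{1/2}y_i$. Therefore
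$$ny_n\le K+2Kn^{-1/2}\max_{i<n}iy_i .$$
The coefficient of the maximum is eventually below $1/2$, so $ny_n$ is bounded. Returning to (30),
$$\sum_{i\le n}ir_i\le K\log(2n),\qquad\sum_{i\le n}i^{3/2}r_i\le K\sqrt n . \tag{31}$$

*Iterations and cost.* A step made with counter $i$ has $i\epsilon_i^2\|v\|^2\ge1$. Hence
$$\mathbb Ek_n\le\epsilon_n^2\sum_{i\le n}ir_i\le K\epsilon_n^2\log(2n).$$
Since $\epsilon_n^2\le n^{1/4}$, the series $\sum_j2^{-j/2}\,\mathbb Ek_{2^j}$ converges. As $k_n$ is nondecreasing, $k_n=o(\sqrt n)$ almost surely. The bounds $n\le C_n\le n+2k_n\lceil\sqrt{n+k_n}\,\rceil$ then give $C_n/n\to1$.

*The expansion.* The process $ne-\sum_{i\le n}z(\xi^*,\theta_i)$ is also a martingale. By (28) and (31), its second moment when $x_n$ is reported is at most
$$V(\xi_0,\xi^*)+\sigma^2L^2\sum_{i<n}\mathbb E\|x_i\|^2+\sigma^2\sum_{i\le n}i^{3/2}r_i\le K\sqrt n .$$
At that time, $\nabla F(x_n)=v-e_n$ and $\sqrt n\,\|v\|<1/\epsilon_n$. Since $z(\xi^*,\theta)=\nabla f(\xi^*,\theta)$, the first bound in (24) follows. ∎
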